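# The price of protecting small groups in online multi-group learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online multi-group learner must compete with the best hypothesis on each of many overlapping groups. For finite classes, its regret on a group can scale with the square root of that group's size, whatever the horizon. Deng, Hsu and Liu asked for oracle-efficient guarantees in terms of group size when the classes are infinite. We determine what is possible when the groups are halfspaces. For i.i.d. uniform contexts on the unit ball of $\mathbb R^d$, the best bound that depends only on the expected group size $n$, in the worst case over VC hypothesis classes, has order
$$\sqrt n\quad(d=2),\qquad \sqrt{n\log\log n}\quad(d=3),\qquad n^{\frac{d-1}{d+1}}\quad(d\ge4).$$
On a polytope it is $\sqrt n$ in every dimension. On an arbitrary convex body, a condition on Tukey depth characterizes the attainable exponents in $(1/2,1)$. The lower bounds apply to all learners, and the upper bounds are oracle-efficient. Against $\sigma$-smooth adversaries with any $\sigma<1$, no sublinear function of the realized group size bounds the regret.

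## 1 Introduction

Online multi-group learning [BL20] concerns a stream of $T$ labeled contexts, a hypothesis class $\mathcal H$, and a family $\mathcal G$ of subsets of the context space, called groups. On the $T_g$ rounds whose contexts lie in a group $g$, the learner should predict almost as well as the best hypothesis for those rounds.

For finite classes, Blum and Lykouris [BL20] obtain regret $O(\sqrt{T_g\log(|\mathcal G||\mathcal H|)})$ on every group. This guarantee is *horizon-free*: it does not weaken as the population outside the group grows. Deng, Hsu and Liu [DHL24] consider families too large to enumerate, such as those defined by linear threshold functions. For infinite VC classes and smooth contexts, they give an oracle-efficient learner with regret $\tilde O(\sqrt T)$ on every group. Their main open problem asks for oracle-efficient regret $o(T_g)$ with infinite $\mathcal G$ and $\mathcal H$.

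We study this problem as stated, allowing no dependence on $T$, and find a statistical obstruction. To protect a small group, the learner must react to a few unfavorable labels in it. Occasionally it will react to noise. A large group pays for these false alarms in all the small groups that it contains. For halfspaces, the total cost depends on the shape of the context distribution near its boundary.

### 1.1 Summary of Results

The groups are the halfspaces of $\mathbb R^d$, and $\mu$ is the base measure on contexts. The *nominal size* of a group is $n_g=\max\{1,T\mu(g)\}$. For i.i.d. contexts, $T\mu(g)=\mathbb E T_g$.

1. **A characterization by depth.** Let $\mu$ be uniform on a convex body, or more generally have a density that is a nonnegative power of a concave function. For $\theta\in(1/2,1)$, regret $O(n_g^\theta)$ is attainable exactly when an explicit bound holds on the mass of low-depth points in every halfspace (Theorem 4.4). If any learner attains it on i.i.d. data, then an oracle-efficient learner attains it against smooth adversaries.

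2. **Optimal exponents.** The optimal exponent is $1/2$ on polytopes and $(d-1)/(d+1)$ on the ball for $d\ge4$. In these dimensions no convex body has a larger exponent than the ball. Every exponent in $[1/2,1)$ is optimal for some distribution (Corollary 4.5).

3. **An iterated logarithm in dimension three.** On the three-dimensional ball, the optimal rate is $\sqrt{n_g\log\log n_g}$ (Theorem 5.1). The lower bound uses a hypothesis class of VC dimension one. Our other lower bounds need only the two constant hypotheses.

4. **Impossibility for realized sizes.** In the $\sigma$-smooth setting with $\sigma<1$, regret $o(T_g)$ is impossible, even for thresholds on one coordinate (Theorem 5.2).

| Work | Setting | Regret on $g$ | Oracle-efficient |
|---|---|---|---|
| [BL20] | Finite classes, adversarial | $O(\sqrt{T_g\log(\lvert\mathcal G\rvert\lvert\mathcal H\rvert)})$ | No |
| [DHL24] | VC classes, smooth | $O(\sqrt{T\log T})$ | Yes |
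| Corollary 4.5 | Polytope or planar body | $\Theta(\sqrt{n_g})$ | Yes |
| Theorem 5.1 | Ball, $d=3$ | $\Theta(\sqrt{n_g\log\log n_g})$ | Yes |
| Corollary 4.5 | Ball, $d\ge4$ | $\Theta(n_g^{(d-1)/(d+1)})$ | Yes |
| Theorem 5.2 | Smooth, $\sigma<1$ | No $o(T_g)$ bound | N/A |

*Table 1. The body, the VC dimensions and $\sigma$ are fixed. Each $\Theta$ is the optimal order among horizon-free bounds, in the worst case over VC classes $\mathcal H$.*

Our lower bounds do not exclude guarantees such as $\sqrt{T_g\log T}$. They show that this logarithm can be necessary, and they give the cost of removing it.

### 1.2 Related Work

Acharya et al. [AAKRZ24] obtain group-size guarantees without enumerating $\mathcal H$, but they enumerate $\mathcal G$. The group-size guarantees of [DHL24] concern finite classes. Okoroafor [Oko26] gives oracle-efficient $\tilde O(\sqrt T)$ regret for i.i.d. contexts from an unknown distribution, with a bound that does not adapt to group size.

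Two earlier lower bounds are closest to ours. Nguyen and Mehta [NM24], extending [DGS15], show that horizon-free per-action regret is incompatible with optimal worst-case regret for sleeping *bandits*. They also play one large group against many small ones, but their bound concerns partial feedback. Bergam, Deng and Hsu [BDH26] show that batch multi-group learning can cost a logarithmic factor over single-group learning. We use full feedback, fix a natural family and distribution, and find the optimal horizon-free rate.

Several of our tools come from earlier work.

- The change of measure in Lemma 3.1 is a constrained risk inequality in the style of Brown and Low [BL96].
- Protecting one distinguished expert at a small cost to the others goes back to [EKMW08, KP11].
- Our local learner combines relaxations with random playout [RSS12], used for smooth contexts in [BDGR22, HHSY22], with the minimax step of [LNPR22, DHL24].
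- Our partition is the classical Macbeath-region construction behind economic cap coverings [ELR70, BL88].

## 2 Preliminaries

### 2.1 Notation

The context space is a convex body $K\subset\mathbb R^d$, with $d\ge2$. The base measure $\mu$ has density proportional to $\psi^q$, where $q\ge0$ and $\psi:K\to[0,\infty)$ is concave and positive in the interior. The uniform distribution is the case $q=0$.

A *cap* is the intersection of $K$ with a closed halfspace. The family $\mathcal G$ consists of all caps, including $K$. The class $\mathcal H\subseteq\{-1,1\}^K$ contains both constant functions, and $v$ is a finite upper bound on the VC dimensions of $\mathcal G$ and $\mathcal H$. As usual, suprema over these classes are assumed measurable.

Positive constants $c,C$, and those implicit in $\asymp$, may depend on $\mu$ and on the exponent under discussion. They never depend on $T$ or $g$.

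### 2.2 Online Multi-Group Learning

In round $t$, Nature selects a distribution $\mu_t$, draws $x_t\sim\mu_t$, and selects $y_t\in\{-1,1\}$. The learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. Its regret on $g$ is
$$\mathrm{Reg}_T(g)=\sum_{t:x_t\in g}\mathbf 1\{\hat y_t\ne y_t\}-\min_{h\in\mathcal H}\sum_{t:x_t\in g}\mathbf 1\{h(x_t)\ne y_t\}.$$

Nature is *$\sigma$-smooth*, for $\sigma\in(0,1]$, if $d\mu_t/d\mu\le1/\sigma$ in every round. Its choices may depend on the history. An *i.i.d. source* draws the pairs $(x_t,y_t)$ independently from one distribution with context marginal $\mu$.

Our learners choose $p_t\in[-1,1]$ and draw $\hat y_t$ with mean $p_t$. Hence
$$\mathbb E\,\mathrm{Reg}_T(g)=\frac12\,\mathbb E\max_{h\in\mathcal H}\sum_{t:x_t\in g}y_t\bigl(h(x_t)-p_t\bigr).\tag{1}$$

**Definition 2.1 (Attainable rate).** A nondecreasing function $f$ is *attainable* if, for every $T$, some learner satisfies $\mathbb E\,\mathrm{Reg}_T(g)\le f(n_g)$ for all caps and all i.i.d. sources. The learner may know $T$ and $\mu$ and use unlimited computation. We call $f$ *optimal* if a constant multiple of $f$ is attainable and no function that is $o(f)$ is attainable.

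### 2.3 Group Oracle-Efficiency

We use the joint optimization oracle of [DHL24]. Given contexts $z_i$ and functions $c_i:\{0,1\}\times\{-1,1\}\to\mathbb R$, it returns a pair $(g,h)$ maximizing $\sum_i c_i(\mathbf 1_g(z_i),h(z_i))$ up to a known additive error $\alpha$. Scaling the $c_i$ makes this error as small as desired.

A learner is *oracle-efficient* if it uses $\mathrm{poly}(T/\sigma)$ oracle calls of polynomial size and $\mathrm{poly}(T/\sigma)$ samples from $\mu$. Our learners also use a fixed subdivision of $K$, which depends only on $K$ and which we treat as given.

## 3 Warm-up: A Lower Bound on the Ball

The following lemma counts the false alarms caused by one group.

**Lemma 3.1.** Let the contexts be independent with laws $\mu_1,\dots,\mu_T$, and put $\nu=\sum_t\mu_t$. Under $\mathbb P$, let the labels be conditionally independent with $\mathbb E[y_t\mid x_t]=b(x_t)\in[0,1/2]$.

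Fix $g\in\mathcal G$, $h\in\mathcal H$ and $A\subseteq A':=\{x\in g:h(x)=-1\}$. Suppose $b=\beta>0$ on $A'$. Obtain $\mathbb P'$ by changing $b$ to $-\beta$ on $A'$. If a learner satisfies $\mathbb E'\,\mathrm{Reg}_T(g)\le\beta\nu(A)/2$, then
$$\mathbb E\,\#\{t:x_t\in A,\ \hat y_t=-1\}\ \ge\ \frac{\nu(A)}4\,e^{-6\beta^2\nu(A')}.$$

The ball contains many disjoint small caps, and their costs add.

**Theorem 3.2.** Let $\mu$ have density proportional to $(1-|x|)^q$ on the unit ball, and put
$$\theta_*=\frac{d-1}{d+1+2q}.$$
Let $1\le k\le T$ and $0<r\le k/4$. Suppose that, for every i.i.d. source, a learner has expected regret at most $r$ on every cap of mass $k/T$. Then for some i.i.d. source,
$$\mathbb E\,\mathrm{Reg}_T(K)\ \ge\ c\,(T/k)^{\theta_*}\,r\,e^{-24r^2/k}.$$
Consequently, every attainable $f$ satisfies $\liminf_{n\to\infty}f(n)/n^{\theta_*}>0$.

For example, take $q=0$, $d\ge4$, $k\le T^{1/30}$ and $r=\min\{k/4,\sqrt{k\ln T/480}\}$. The lower bound is then $\Omega(T^{0.53})$. So, for large $T$, every learner with $\tilde O(\sqrt T)$ regret on the whole population has regret $\Omega(\min\{k,\sqrt{k\log T}\})$ on some group of expected size $k$, for some i.i.d. source.

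Both proofs are in Appendix A.

## 4 Horizon-Free Regret on Convex Bodies

### 4.1 Depth and Cells

The *Tukey depth* of $x$ is $D(x)=\inf\{\mu(g):x\in g\in\mathcal G\}$. It measures the smallest group to which $x$ belongs.

**Definition 4.1 (Depth condition).** For $\theta\in(0,1)$, the measure $\mu$ satisfies $(\mathrm D_\theta)$ if there is a constant $C$ such that
$$\mu\{x\in g:D(x)\le\epsilon\}\le C\mu(g)^\theta\epsilon^{1-\theta}\qquad\text{for all }g\in\mathcal G,\ \epsilon>0.$$

Both directions of our characterization use the following partition.

**Lemma 4.2.** There are a constant $L=L(d,q)\ge1$ and a countable partition of the interior of $K$ into *cells* with these properties.

- **(a)** Every cap $g$ has an enlargement $g^*\in\mathcal G$ that contains every cell meeting $g$ and satisfies $\mu(g^*)\le L\mu(g)$.
- **(b)** Every cell $Q$ lies in a cap $g_Q$ with $\mu(g_Q)\le L\mu(Q)$.

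In particular, $\mu(Q)/L\le D(x)\le L\mu(Q)$ for $x\in Q$.

### 4.2 Algorithm for Convex Bodies

Our building block is a learner that acts only in a region $B\subseteq K$. Before predicting, it receives advice $u_t\in[-1,1]$. The advice will be needed in Section 5.

Its experts form the set $\mathcal E=\{0\}\sqcup\mathcal G\sqcup(\mathcal G\times\mathcal H)$. Expert $0$ follows the advice on $B$. Expert $g$ follows the advice on $B\cap g$. Expert $(g,h)$ follows $h$ on $B\cap g$. Each expert is asleep elsewhere.

Let $\chi_e(x)\in\mathbb R^3$ be zero if $e$ is asleep at $x$. Otherwise, let it be the first, second or third coordinate vector, according as $e$ follows a hypothesis predicting $+1$, a hypothesis predicting $-1$, or the advice. With
$$a_t(p)=(1-p,\ -1-p,\ u_t-p),$$
the quantity $y\langle a_t(p),\chi_e(x_t)\rangle$ is twice the one-round regret to $e$.

For a bounded score function $S:\mathcal E\to\mathbb R$, define
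$$\Phi_t(S)=\mathbb E\sup_{e\in\mathcal E}\Bigl[S(e)+\frac6\sigma\sum_{i=t+1}^T\langle\varepsilon_i,\chi_e(z_i)\rangle\Bigr].$$
Here the $z_i\sim\mu$ and the uniform sign vectors $\varepsilon_i\in\{-1,1\}^3$ are independent. We write $\langle a,\chi(x)\rangle$ for the function $e\mapsto\langle a,\chi_e(x)\rangle$.

**Algorithm 1 (Local learner on $B$, with handicap $\lambda\ge0$).** Set $S_0(0)=0$, and $S_0(e)=-\lambda$ for $e\ne0$. In round $t$, keep $S_t=S_{t-1}$ if $x_t\notin B$. Otherwise:

1. Receive the advice $u_t$.
2. Using the oracle to estimate $\Phi_t$, output $p_t\in[-1,1]$ approximately minimizing
$$\Psi_t(p)=\max_{y=\pm1}\Phi_t\bigl(S_{t-1}+y\langle a_t(p),\chi(x_t)\rangle\bigr).$$
3. Observe $y_t$ and set $S_t=S_{t-1}+y_t\langle a_t(p_t),\chi(x_t)\rangle$.

**Lemma 4.3.** Let $m=T\mu(B)\ge1$ and $s\ge0$. For a suitable $\lambda$, Algorithm 1 has an oracle-efficient implementation with the following guarantees against every $\sigma$-smooth Nature and for arbitrary advice:
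$$\mathbb E\sum_{t:x_t\in B}y_t(u_t-p_t)\le\frac C\sigma\bigl(1+\sqrt m\,e^{-s^2}\bigr),\tag{2}$$
$$\mathbb E\sup_{g}\sum_{t:x_t\in B\cap g}y_t(u_t-p_t)\le\frac C\sigma\sqrt m\,(\sqrt v+s),\tag{3}$$
$$\mathbb E\sup_{g,h}\sum_{t:x_t\in B\cap g}y_t(h(x_t)-p_t)\le\frac C\sigma\sqrt m\,(\sqrt v+s).\tag{4}$$

**Main algorithm.** Run one copy of Algorithm 1, with $s=0$ and $u_t=0$, on each cell of mass greater than $1/T$. Elsewhere output $p_t=0$. There are at most $T$ copies.

**Theorem 4.4.** For $\theta\in(1/2,1)$, the following are equivalent.

1. A constant multiple of $n^\theta$ is attainable.
2. The measure $\mu$ satisfies $(\mathrm D_\theta)$.
3. For every $T$, $\sigma$ and $\sigma$-smooth Nature, the main algorithm satisfies $\mathbb E\,\mathrm{Reg}_T(g)\le C\sigma^{-1}\sqrt v\,n_g^\theta$ on every cap.

If $(\mathrm D_\theta)$ holds for some $\theta<1/2$, the main algorithm has expected regret at most $C\sigma^{-1}\sqrt{vn_g}$ on every cap.

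**Corollary 4.5.**

- **(a)** For the uniform measure on a polytope or a planar convex body, the optimal rate is $\sqrt n$.
- **(b)** For the uniform measure on any convex body with $d\ge4$, the rate $O(n^{(d-1)/(d+1)})$ is attainable.
- **(c)** For the measure of Theorem 3.2 with $\theta_*\ne1/2$, the optimal rate is $n^{\max\{1/2,\theta_*\}}$. In particular, every exponent in $[1/2,1)$ occurs for some $d$ and $q$.

**Technical details.** A cell has mass comparable to that of the smallest groups that meet it. For the upper bound, this means that no group is charged for a learner operating on a much larger population. For the lower bound, it means that each cell fills a constant fraction of some group, so Lemma 3.1 applies to it. Both bounds therefore reduce to counting the cells of each mass that meet a cap. Appendix B has the proofs.

## 5 Horizon-Free Regret in Other Settings

**The critical dimension.** The uniform measure on the three-dimensional ball satisfies $(\mathrm D_{1/2})$. There, every scale of cells contributes equally to the regret bound, and the equivalence in Theorem 4.4 fails.

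Define the *radial thresholds* by $h_\rho(x)=+1$ if $|x|\ge\rho$ and $h_\rho(x)=-1$ otherwise, for $\rho\ge0$. This class has VC dimension one and contains both constants on the ball.

**Theorem 5.1.** Let $\mu$ be uniform on the unit ball of $\mathbb R^3$.

- **(a)** For every VC class $\mathcal H$, an oracle-efficient learner satisfies, on every cap and against every $\sigma$-smooth Nature,
$$\mathbb E\,\mathrm{Reg}_T(g)\le\frac C\sigma\sqrt{n_g\bigl(v+\ln\ln(n_g+2)\bigr)}.$$
- **(b)** Let $\mathcal H$ contain the radial thresholds, let $T$ be sufficiently large, and let $\phi\ge1$. Suppose a learner satisfies $\mathbb E\,\mathrm{Reg}_T(g)\le\phi\sqrt{n_g}$ for all i.i.d. sources and all caps with $n_g\ge\sqrt T$. Then $\phi\ge c\sqrt{\ln\ln T}$.

Thus the optimal rate for radial thresholds has order $\sqrt{n\log\log n}$.

For (a), we nest the local learners, so that each takes the prediction of a larger region as advice. By (2), raising $s$ to about $\sqrt{\log\log m}$ makes the overheads summable over scales. Part (b) shows that this increase is needed.

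**Realized group sizes.** If the densities $d\mu_t/d\mu$ are also bounded below, then $T\mu(g)=O(\mathbb ET_g)$, and our upper bounds hold in terms of $\mathbb ET_g$. Smoothness alone lets Nature withhold a group's members for a long time. This rules out any sublinear bound.

**Theorem 5.2.** Let $\sigma<1$, $k\ge1$ and $0<r\le k/4$. Let $N$ be a positive integer with $2kN^2\le(1-\sigma)T$. Suppose that, against every oblivious $\sigma$-smooth Nature, a learner has expected regret at most $r$ on all caps with $\mathbb ET_g=k$. Then, against some such Nature, some cap satisfies
$$\mathbb ET_g=Nk\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}_T(g)\ge\frac{Nr}2\,e^{-24r^2/k}.$$
Consequently, there is no $f(n)=o(n)$ for which $\mathbb E\,\mathrm{Reg}_T(g)\le\mathbb Ef(T_g)$ can be guaranteed for all $T$, all caps and all $\sigma$-smooth Natures. The same holds if the groups are only the thresholds on the first coordinate.

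Appendix C proves both theorems.

## 6 Conclusion and Future Work

For halfspace groups, the answer to the question of [DHL24] depends on how contexts are generated. With i.i.d. contexts from a convex body, sublinear horizon-free regret is possible with an oracle, but the optimal exponent can be arbitrarily close to one. Under smoothness alone, it is impossible in terms of realized group size.

We have not optimized the dependence on $d$ or $\sigma$. We also leave open whether the iterated logarithm is needed when $\mathcal H$ contains only the two constants, and whether Theorem 4.4 extends to all log-concave measures.

## A Proof of Theorem 3.2

### A.1 Proof of Lemma 3.1

Assume $\nu(A)>0$, and let $F=\#\{t:x_t\in A,\ \hat y_t=-1\}$. Under $\mathbb P'$, the hypothesis $h$ is Bayes optimal throughout $g$. Predicting $+1$ on $A$ has expected excess loss $\beta$. Hence $\mathbb E'\,\mathrm{Reg}_T(g)\ge\beta(\nu(A)-\mathbb E'F)$, which gives $\mathbb E'F\ge\nu(A)/2$.

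Let $\Lambda_t$ be the likelihood ratio $d\mathbb P'/d\mathbb P$ of the first $t-1$ examples. It is independent of $x_t$. Since $\beta\le1/2$,
$$\mathbb E\Lambda_t^2=\prod_{i<t}\Bigl(1+\mu_i(A')\frac{4\beta^2}{1-\beta^2}\Bigr)\le e^{6\beta^2\nu(A')}.$$
The prediction $\hat y_t$ depends only on those examples, on $x_t$, and on the learner's independent randomness. By Cauchy–Schwarz,
$$\frac{\nu(A)}2\le\sum_t\mathbb E\bigl[\Lambda_t\mathbf 1\{x_t\in A,\ \hat y_t=-1\}\bigr]\le\Bigl(\nu(A)e^{6\beta^2\nu(A')}\Bigr)^{1/2}(\mathbb EF)^{1/2}.$$
Squaring proves the lemma. ∎

### A.2 Caps of the ball

The cap of height $\delta\in(0,2]$ in the unit direction $w$ is $g=\{x\in K:\langle w,x\rangle\ge1-\delta\}$. It lies in $\{|x|\ge1-\delta\}$ and has volume at most $C\delta^{(d+1)/2}$.

For $\delta\le1$, consider the cylinder
$$1-\delta\le\langle w,x\rangle\le1-\delta/2,\qquad |x-\langle w,x\rangle w|\le\sqrt\delta/2.$$
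Its points satisfy $|x|^2\le1-\delta/2<(1-\delta/4)^2$, and it lies in $g$. Therefore
$$\mu(g)\asymp\mu\bigl(g\cap\{|x|<1-\delta/4\}\bigr)\asymp\delta^{(d+1)/2+q}.\tag{5}$$
The estimate for $\mu(g)$ also holds for $\delta\in(1,2]$.

For $\delta<1$, the cap lies in the cone around $w$ of half-angle $\arccos(1-\delta)\le C\sqrt\delta$. Packing directions on the sphere gives at least $c\delta^{-(d-1)/2}$ disjoint caps of height $\delta$. For $\delta\ge1$, one cap gives this bound.

### A.3 Completing the proof

By (5), there are at least $c(T/k)^{\theta_*}$ disjoint caps of mass $k/T$. Take $b\equiv\beta=2r/k$. Apply Lemma 3.1 to each of these caps, with $h\equiv-1$ and $A=A'=g$.

Under $\mathbb P$, the constant $+1$ is Bayes optimal, and every prediction of $-1$ has expected excess loss $\beta$. Each cap therefore contributes at least
$$\beta\cdot\frac k4e^{-6\beta^2k}=\frac r2e^{-24r^2/k}$$
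to the expected regret on $K$. Summing proves the first claim.

Now let $f$ be attainable. If $f(k)>k/4$ for every $k\ge1$, the second claim is immediate. Otherwise, fix $k$ with $f(k)\le k/4$, take $r=k/4$, and let $T$ grow. ∎

## B Proof of Main Theorem 4.4

### B.1 The partition: proof of Lemma 4.2

For $x$ in the interior of $K$, let $M(x)=(K-x)\cap(x-K)$. This is an origin-symmetric convex body. If $y=x+\tau z$ with $z\in M(x)$ and $0\le\tau<1$, then
$$(1-\tau)M(x)\subseteq M(y)\subseteq(1+\tau)M(x).\tag{6}$$
The first inclusion holds because $y\pm(1-\tau)M(x)\subseteq x+M(x)\subseteq K$. For the second, if $z'\in M(y)$, then
$$x\pm\frac{z'}{1+\tau}=\frac{y\pm z'}{1+\tau}+\frac{\tau(x-z)}{1+\tau}\in K.$$

Choose a maximal family of interior points $x_i$ for which the sets $x_i+\frac18M(x_i)$ are disjoint. The family is countable, since these sets have positive volume.

For any interior point $y$, the set $y+\frac18M(y)$ meets some $x_i+\frac18M(x_i)$. Applying (6) at a common point gives $M(y)\subseteq\frac97M(x_i)$. Hence $y\in x_i+(\frac18+\frac9{56})M(x_i)$. We can therefore partition the interior into measurable cells with
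$$x_i+\tfrac18M(x_i)\subseteq Q_i\subseteq x_i+\tfrac13M(x_i).$$

*Property (a).* Write a nonempty cap as $g=\{x\in K:\ell(x)\le a\}$, where $\ell$ is affine and $\min_K\ell=0$. Put $g^*=\{x\in K:\ell(x)\le2a\}$.

Since $\ell\ge0$ on $x_i\pm M(x_i)$, its values on $Q_i$ lie between $\frac23\ell(x_i)$ and $\frac43\ell(x_i)$. Every cell meeting $g$ thus lies in $g^*$. The homothety of ratio $1/2$ about a minimizer of $\ell$ maps $g^*$ into $g$. By concavity, it decreases $\psi$ by at most a factor of two. Hence $\mu(g^*)\le2^{d+q}\mu(g)$.

*Property (b).* Translate so that $x_i=0$, and write $M=K\cap(-K)$. Let $\zeta$ be the centroid of the polar body $K^\circ$. The Minkowski–Radon inclusion $-(K^\circ-\zeta)\subseteq d(K^\circ-\zeta)$ gives
$$M^\circ=\operatorname{conv}(K^\circ\cup-K^\circ)\subseteq K^\circ-K^\circ\subseteq(d+1)(K^\circ-\zeta).$$
Thus $\langle\zeta,y\rangle+\langle z,y\rangle/(d+1)\le1$ for all $y\in K$ and $z\in M^\circ$. It follows that the cap $g=\{y\in K:\langle\zeta,y\rangle\ge0\}$, which contains $0$, lies in $(d+1)M$. If $\zeta=0$, this cap is $K$.

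For $y\in g$, we have $-y/(d+1)\in K$, so concavity gives $\psi(y)\le(d+2)\psi(0)$. On $\frac18M$, concavity gives $\psi\ge\frac78\psi(0)$. Comparing volumes yields $\mu(g)\le C(d,q)\mu(Q_i)$. Take $g_{Q_i}=g^*$. ∎

### B.2 The local learner: proof of Lemma 4.3

Each $\Phi_t$ is convex, monotone, and $1$-Lipschitz in the supremum norm.

**One round.** Condition on the past and write $S=S_{t-1}$. Define
$$\Delta_c(x)=\mathbb E_\varepsilon\Phi_t\bigl(S+c\langle\varepsilon,\chi(x)\rangle\bigr)-\Phi_t(S).$$
As a function of $c\ge0$, this is nonnegative, convex, and zero at $c=0$. We claim that
$$\min_p\Psi_t(p)\le\Phi_t(S)+\Delta_6(x_t).\tag{7}$$

The objective is convex and continuous in $p$. By the minimax theorem, it suffices to respond to a fixed distribution of $y$.

Respond with a most likely label $b\in\{-1,1\}$. Then $y\,a_t(b)=\xi w$, where $w=-b\,a_t(b)\in[0,2]^3$ and $\xi=-by$ equals $+1$ with probability at most $1/2$. Since $\langle w,\chi(x_t)\rangle\ge0$, monotonicity lets us replace $\xi$ by a uniform sign. Write $\chi^j$ for the $j$th coordinate of $\chi(x_t)$. Then
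$$\mathbb E\Phi_t\Bigl(S+\xi\sum_jw_j\chi^j\Bigr)\le\frac13\sum_{j=1}^3\mathbb E\Phi_t(S+3w_j\xi\chi^j)\le\mathbb E_\varepsilon\Phi_t\bigl(S+6\langle\varepsilon,\chi(x_t)\rangle\bigr).$$
The first step is convexity. The second increases the symmetric coefficient $3w_j$ to $6$ and adds two independent mean-zero terms. This proves (7).

Smoothness and convexity in $c$ now give
$$\mathbb E_{x\sim\mu_t}\Delta_6(x)\le\sigma^{-1}\mathbb E_{x\sim\mu}\Delta_6(x)\le\mathbb E_{x\sim\mu}\Delta_{6/\sigma}(x)=\Phi_{t-1}(S)-\Phi_t(S).$$
Rounds with $x_t\notin B$ are covered too, since then $\chi(x_t)=0$. If each minimization has expected error $O(1/T)$, telescoping yields
$$\mathbb E\sup_eS_T(e)\le\Phi_0(S_0)+O(1).\tag{8}$$

**Implementation.** Fix $p$, $y$ and a draw of the $(z_i,\varepsilon_i)$. Two oracle calls on at most $T$ contexts compute the supremum inside $\Phi_t$ to accuracy $1/T$. One call handles the experts $(g,h)$, and the other handles the experts $g$. Expert $0$ is evaluated directly.

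This supremum has absolute value $O(T/\sigma)$. Restrict $p$ to a grid of spacing $1/T$, which costs at most $1/T$. Averaging $\mathrm{poly}(T/\sigma)$ independent draws estimates all $O(T)$ required values with expected maximum error $O(1/T)$, as (8) requires.

**Initial potential.** Put
$$Z(e)=\sum_{i=1}^T\langle\varepsilon_i,\chi_e(z_i)\rangle,\qquad W=\sup_{e\ne0}Z(e)-Z(0),\qquad N=\#\{i:z_i\in B\}.$$
We use the standard fact that a Boolean class of VC dimension at most $V$, with $V\ge1$, has expected Rademacher supremum $O(\sqrt{VN})$ on any $N$ points [Ver18, Section 8.3]. Each coordinate of $\chi$ ranges over a Boolean class of VC dimension $O(v)$, by Sauer's lemma. Hence, conditionally on the $z_i$, we have $\mathbb EW\le C_1\sqrt{vN}$.

Changing one $\varepsilon_i$ changes $W$ by at most $4$, and only if $z_i\in B$. McDiarmid's inequality therefore gives, conditionally on the $z_i$,
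$$\mathbb P\bigl(W>C_1\sqrt{vN}+a\bigr)\le e^{-a^2/(8N)}\qquad(a>0).$$

Set $\lambda=6\lambda'/\sigma$, where $\lambda'=C_1\sqrt{2vm}+4s\sqrt m$. Since $\mathbb EZ(0)=0$,
$$\Phi_0(S_0)=\frac6\sigma\,\mathbb E(W-\lambda')_+.$$
The event $N\le2m$ contributes to the last expectation at most
$$\int_{4s\sqrt m}^\infty e^{-a^2/(16m)}\,da\le4\sqrt m\,e^{-s^2}.$$
On the event $N>2m$, we have $W\le2N\le4(N-m)^2/m$. This event contributes at most $4\operatorname{Var}(N)/m\le4$.

By (8), $\mathbb E\sup_eS_T(e)\le C\sigma^{-1}(1+\sqrt m\,e^{-s^2})$. Taking $e=0$ gives (2). Adding back $\lambda$ gives (3) and (4). ∎

### B.3 Counting cells

Let $N_g(\epsilon)$ count the cells that meet $g$ and have mass in $(\epsilon/2,\epsilon]$. Let $V_g(\epsilon)$ be the total mass of the cells that meet $g$ and have mass at most $\epsilon$. Lemma 4.2 gives
$$\mu\{x\in g:D(x)\le\epsilon/L\}\le V_g(\epsilon)\le\mu\{x\in g^*:D(x)\le L\epsilon\}.$$
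Also,
$$\frac\epsilon2N_g(\epsilon)\le V_g(\epsilon)\le\sum_{i\ge0}2^{-i}\epsilon\,N_g(2^{-i}\epsilon).$$
For $\theta<1$, condition $(\mathrm D_\theta)$ is therefore equivalent to each of the following bounds, uniformly in $g$ and $\epsilon$:
$$V_g(\epsilon)\le C\mu(g)^\theta\epsilon^{1-\theta},\qquad N_g(\epsilon)\le C(\mu(g)/\epsilon)^\theta.\tag{9}$$

### B.4 The equivalence

**Statement 2 implies statement 3.** The regret on $g$ is at most the sum of the regrets on its intersections with the cells.

By (9), cells of mass at most $1/T$ contribute at most $TV_g(1/T)/\sigma\le Cn_g^\theta/\sigma$ in expectation. Every other cell meeting $g$ has $T\mu(Q)\in(2^{i-1},2^i]$ for some $i\ge1$ with $2^i\le2Ln_g$. By (1), (4) and (9), these cells contribute at most
$$\frac{C\sqrt v}\sigma\sum_{i\ge1:\,2^i\le2Ln_g}(n_g2^{-i})^\theta\,2^{i/2}.$$
The sum is $O(n_g^\theta)$ if $\theta>1/2$, and $O(\sqrt{n_g})$ if $\theta<1/2$. This also proves the last sentence of the theorem.

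**Statement 3 implies statement 1.** An i.i.d. source is $1$-smooth.

**Statement 1 implies statement 2.** Let $f(n)=C_0n^\theta$ be attainable. Since $\theta<1$, we can fix $k\ge1$ with $f(4Lk)\le k/4$.

Suppose $N_g(\epsilon)\ge1$, so that $\epsilon<2$. Take $T=\lceil2k/\epsilon\rceil$, so that $2k\le T\epsilon\le4k$. Use the learner for this horizon and the i.i.d. source with $b\equiv1/2$.

Each cell $Q$ counted by $N_g(\epsilon)$ has $T\mu(Q)\ge k$ and $T\mu(g_Q)\le4Lk$. The learner's expected regret on $g_Q$ is thus at most $T\mu(Q)/4$ for every i.i.d. source. Lemma 3.1, with $A=Q$, $A'=g_Q$ and $h\equiv-1$, gives at least $\frac k4e^{-6Lk}$ expected predictions of $-1$ in $Q$.

Each such prediction has expected excess loss $1/2$. These cells are disjoint and lie in $g^*$. Hence
$$N_g(\epsilon)\,\frac k8e^{-6Lk}\le\mathbb E\,\mathrm{Reg}_T(g^*)\le C_0\bigl(4Lk\,\mu(g)/\epsilon\bigr)^\theta,$$
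where we used $T\mu(g^*)\ge k\ge1$. Since $k$ does not depend on $g$ or $\epsilon$, this is (9). ∎

### B.5 Proof of Corollary 4.5

For a convex body $P$, let $P(\epsilon)$ be the union of its caps of volume at most $\epsilon$. We use two classical estimates [BL88, Bár07], written in affine-invariant form. For $0<\epsilon\le\operatorname{vol}P$,
$$\operatorname{vol}P(\epsilon)\le C_d\,\epsilon^{\frac2{d+1}}(\operatorname{vol}P)^{\frac{d-1}{d+1}}.$$
If $P$ is a simplex, then also
$$\operatorname{vol}P(\epsilon)\le C_d\,\epsilon\ln^{d-1}(e\operatorname{vol}P/\epsilon).$$
For larger $\epsilon$, we use the trivial bound $\operatorname{vol}P\le(\operatorname{vol}P)^\theta\epsilon^{1-\theta}$.

For (a) and (b), normalize $\operatorname{vol}K=1$. Every convex body $P\subseteq K$ satisfies $\{x\in P:D(x)\le\epsilon\}\subseteq P(2\epsilon)$. Taking $P=g$ proves $(\mathrm D_{(d-1)/(d+1)})$. This gives (b) and the planar upper bound in (a).

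If $K$ is a polytope, every cap of positive volume can be triangulated into a number of simplices bounded in terms of $K$. The simplex estimate then gives $(\mathrm D_\theta)$ for every $\theta\in(0,1)$. Uniformly random labels force expected regret $\Omega(\sqrt T)$ on $K$ for any base measure. This completes (a).

For (c), every cap containing $x$ has height at least $1-|x|$. By (5), $D(x)\le\epsilon$ implies $1-|x|\le\eta:=C\epsilon^{2/(d+1+2q)}$. The directions of a cap of height $\delta$ occupy at most a $C\delta^{(d-1)/2}$ fraction of the sphere. Hence
$$\mu\{x\in g:D(x)\le\epsilon\}\le C\delta^{(d-1)/2}\eta^{1+q}\le C\mu(g)^{\theta_*}\epsilon^{1-\theta_*}.$$
Theorems 3.2 and 4.4, with the $\Omega(\sqrt T)$ bound, give the optimal rate. As $d$ and $q$ vary, $\theta_*$ takes every value in $(0,1)$. ∎

## C Proofs for the Other Settings

### C.1 Proof of Theorem 5.1(a)

**Boxes.** Subdivide each face of $[-1,1]^3$ dyadically and project radially onto the sphere. At level $j\ge0$, this partitions the sphere into patches of area $\asymp4^{-j}$ and diameter $O(2^{-j})$. A level-$j$ patch $P$ defines the *box*
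$$B=\{x\in K\setminus\{0\}:\ x/|x|\in P,\ |x|\ge1-4^{-j}\}.$$
The boxes are nested, a level-$j$ box has mass $\asymp16^{-j}$, and the level-$0$ boxes cover $K$ up to a null set.

Let $J$ be the last level at which every box has $T\mu(B)\ge1$. If there is no such level, then $T=O(1)$ and the claim is trivial. Otherwise, a level-$j$ box has $T\mu(B)\asymp16^{J-j}$.

**The learner.** Run Algorithm 1 on every box of level $j\le J$, with $s=\sqrt{2\ln(J-j+1)}$. In round $t$, visit the boxes containing $x_t$ from largest to smallest. The first receives advice $0$. Each later box $B$ receives its parent's output as advice $u_t^B$. Write $p_t^B$ for the output of $B$. The final output $p_t$ is that of the smallest box.

At level $j$, the right side of (2) is at most $\kappa_j$, and the right sides of (3) and (4) are at most $\lambda_j$, where
$$\kappa_j=\frac C\sigma\cdot\frac{4^{J-j}}{(J-j+1)^2},\qquad\lambda_j=\frac C\sigma\,4^{J-j}\sqrt{v+\ln(J-j+1)}.$$

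**Boxes meeting a cap.** Let $g$ have direction $w$ and height $\delta\in(0,2]$. Let $j\ge0$ be the largest integer with $\delta\le4^{-j}$, or $j=0$ if $\delta>1$. If $j>J$, then $n_g=O(1)$, and the bound $\mathbb ET_g\le n_g/\sigma$ suffices. Otherwise $n_g\asymp16^{J-j}$, and the level-$j$ boxes cover $g$ up to a null set.

Put $\gamma=\arccos(1-\delta)\le C2^{-j}$, and fix $i\ge j$. A point $x$ in a level-$i$ box is within $4^{-i}$ of $x/|x|$. Since $\arccos$ is $\frac12$-Hölder on $[-1,1]$, the angle between $x$ and $w$ is at most $\gamma+C2^{-i}$ if $x\in g$. It is at least $\gamma-C2^{-i}$ if $x\notin g$.

The patch of a box meeting $g$ therefore lies in a fixed spherical cap of area $O(4^{-j})$. Say that a box is *cut* if it meets both $g$ and its complement. The patch of a cut box lies in a fixed band of area $O(2^{-j}2^{-i})$. So at level $i$, at most $C4^{i-j}$ boxes meet $g$, and at most $C2^{i-j}$ are cut.

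**Regret.** For every $h$, telescoping along the boxes containing $x_t$ gives
$$\sum_{x_t\in g}y_t(h(x_t)-p_t)=\sum_{B\text{ of level }j}\ \sum_{x_t\in g\cap B}y_t(h(x_t)-p_t^B)+\sum_{i=j+1}^J\ \sum_{B\text{ of level }i}\ \sum_{x_t\in g\cap B}y_t(u_t^B-p_t^B).$$
Take the supremum over $h$ and then expectations. At level $j$, use (4). At deeper levels, use (2) for boxes contained in $g$ and (3) for cut boxes. By (1),
$$\mathbb E\,\mathrm{Reg}_T(g)\le C\lambda_j+C\sum_{i=j+1}^J\bigl(4^{i-j}\kappa_i+2^{i-j}\lambda_i\bigr).$$
We have $\sum_i4^{i-j}\kappa_i\le C\sigma^{-1}4^{J-j}\sum_{l\ge1}l^{-2}$ and $2^{i-j}\lambda_i\le2^{-(i-j)}\lambda_j$. The total is $O(\lambda_j)$, which is the claimed bound. ∎

### C.2 Proof of Theorem 5.1(b)

We may assume $\phi\le\ln T$. For $j\ge1$, define the shell
$$R_j=\{x:1-4^{-j}\le|x|<1-4^{-j-1}\}.$$
For a cap $g$ of height $4^{-j}$, put $m_j=T\mu(g)$ and $k_j=T\mu(g\cap R_j)$. By (5), $m_j\asymp k_j\asymp T16^{-j}$. For large $T$, the set $I=\{j\ge1:k_j\ge\sqrt T\}$ has at least $c\ln T$ elements.

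Define one i.i.d. source by setting
$$b=\beta_j:=2\phi\sqrt{m_j}/k_j\quad\text{on }R_j\text{ for }j\in I,\qquad b=0\quad\text{elsewhere}.$$
For large $T$, we have $\beta_j\le C\phi T^{-1/4}\le1/2$.

Fix $j\in I$ and a cap $g$ of height $4^{-j}$. Within $g$, the radial threshold with $\rho=1-4^{-j-1}$ equals $-1$ exactly on $g\cap R_j$. The learner's expected regret on $g$ is at most $\phi\sqrt{m_j}=\beta_jk_j/2$ for every i.i.d. source. By Lemma 3.1 with $A=A'=g\cap R_j$, its expected excess loss over the constant $+1$ on this set is at least
$$\frac{\beta_jk_j}4e^{-6\beta_j^2k_j}\ge c\,\phi\sqrt T\,4^{-j}e^{-C\phi^2}.$$

There are at least $c4^j$ disjoint caps of height $4^{-j}$, and different shells are disjoint. The constant $+1$ is Bayes optimal everywhere, so these costs add:
$$\phi\sqrt T\ge\mathbb E\,\mathrm{Reg}_T(K)\ge c\,|I|\,\phi\sqrt T\,e^{-C\phi^2}.$$
Hence $e^{C\phi^2}\ge c\ln T$, which proves (b).

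Finally, an attainable $f(n)=o(\sqrt{n\ln\ln n})$ would allow
$$\phi=\max\Bigl\{1,\ \sup_{\sqrt T\le n\le T}f(n)/\sqrt n\Bigr\}=o(\sqrt{\ln\ln T}),$$
contradicting (b). ∎

### C.3 Proof of Theorem 5.2

Cut $K$ along the first coordinate into consecutive slabs $A_0,A_1,\dots,A_N$. Choose them so that $\mu(A_0)=\sigma$ and $\mu(A_i)=a:=(1-\sigma)/N$ for $i\ge1$. Up to a null set, $g_i=A_i\cup\dots\cup A_N$ is a threshold on the first coordinate.

Use $N$ consecutive phases of length $\ell=\lceil k/a\rceil$. They fit within the horizon because $N\ell\le2kN^2/(1-\sigma)\le T$. In phase $i$, draw contexts independently from
$$(1-k/\ell)\,\mu(\cdot\mid A_0)+(k/\ell)\,\mu(\cdot\mid A_i).$$
After the last phase, draw from $\mu(\cdot\mid A_0)$. All these laws are $\sigma$-smooth. Draw labels independently with mean $\beta=2r/k$.

For each $i$, consider also the truncated process that switches to $\mu(\cdot\mid A_0)$ after phase $i$. In that process, $\nu(g_i)=\nu(A_i)=k$. The learner's guarantee applies to $g_i$ whatever the label distribution. Lemma 3.1, with $A=A_i$, $A'=g_i$ and $h\equiv-1$, gives at least $\frac k4e^{-24r^2/k}$ expected predictions of $-1$ in $A_i$.

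The truncated and full processes agree through phase $i$, and neither visits $A_i$ afterwards. The same bound therefore holds in the full process. There $\mathbb ET_{g_1}=Nk$, and comparison with the constant $+1$ gives
$$\mathbb E\,\mathrm{Reg}_T(g_1)\ge N\beta\,\frac k4e^{-24r^2/k}=\frac{Nr}2e^{-24r^2/k}.$$

Finally, suppose that regret $\mathbb Ef(T_g)$ could be guaranteed for some $f(n)=o(n)$. For every $\eta>0$ there is a $C_\eta$ with $f(n)\le C_\eta+\eta n$ for all integers $n\ge0$. Fix $k\ge\max\{1,8C_{1/8}\}$. The hypothesis of the theorem then holds with $r=k/4$. For each $N$, taking $T$ large enough gives
$$\frac{Nk}8e^{-3k/2}\le C_\eta+\eta Nk.$$
This fails for $\eta<e^{-3k/2}/8$ and large $N$. ∎
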